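# Computational Limits on Efficient Estimation of a Pathwise Differentiable Target Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan, Carone and Luedtke (2015) reduced the calculation of an efficient influence function to a likelihood maximization, with the aim of leaving efficient estimation entirely to a computer. We show that, if one-way functions exist, this aim cannot be met in polynomial time. We construct a fixed coarsened data model in which the target is the mean of a bounded outcome, imputation and the sample maximum likelihood estimator are easy to compute, and some estimator is efficient at every distribution. Yet every polynomial time estimator has, at some fixed distribution, asymptotic risk essentially as large as that of inverse probability weighting, which exceeds the efficiency bound by any prescribed factor. No regularity of the estimator is assumed. Under positivity, the same gap occurs at sample sizes polynomial in the dimension. We also show, unconditionally, that computing the efficiency bound of a missing data model is complete for quantum polynomial time. Finally, we prove the conjecture of the same authors that the information operator for bivariate right-censored data has a bounded inverse in supremum norm. Our bound holds uniformly over all distributions with a given positivity constant, and no such bound exists for trivariate data.

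## 1 Introduction

Suppose that we observe $n$ independent copies of $O\sim P$, where $P$ belongs to a model $\mathcal M$, and that $\Psi:\mathcal M\to\mathbb R$ is pathwise differentiable with efficient influence function $D^*(P)$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution. An estimator $\psi_n$ is efficient at $P$ if
$$\psi_n-\Psi(P)=P_nD^*(P)+o_P(n^{-1/2}).$$
Its asymptotic variance is then the efficiency bound $\sigma^2(P)=PD^*(P)^2$ (Bickel et al., 1997).

Frangakis et al. (2015) asked whether the construction of such estimators can be handed over to a computer. Van der Laan, Carone and Luedtke (2015) proposed a method for arbitrary models: perturb an initial estimate, project it on the model by maximum likelihood, and differentiate $\Psi$ numerically (see also Carone et al., 2019). Later proposals use finite differences (Jordan et al., 2022), Monte Carlo approximation (Agrawal et al., 2024) and automatic differentiation (Luedtke, 2024).

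The standard test case is nonmonotone coarsened data. There $D^*(P)$ involves the inverse of an information operator, which generally has no closed form (Robins et al., 1994). Recent methods approximate this inverse by iterated regression (Berrett, 2024) or replace it by a tractable surrogate (Xu et al., 2025). This work leaves open whether the difficulty lies in the known methods or in the problem. If an efficient estimator exists, and the model is easy to simulate and to impute from, is there an efficient estimator that runs in polynomial time?

We answer this question negatively under the basic assumption of cryptography, that one-way functions exist. Our results are as follows.

1. There is a fixed model in which the efficiency bound is attainable at every distribution, but polynomial time estimators miss it by an arbitrarily large factor as $n\to\infty$ (Theorem 2). The algorithm may be tailored to the model. The result therefore covers symbolic, numerical and simulation-based methods alike.
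2. The obstruction survives positivity. With three variables missing completely at random, polynomial time estimators may gain nothing from the incomplete records, although these carry almost all the information (Theorem 3).
3. Computing the bound itself in such models is exactly as hard as simulating a quantum computer (Theorem 4). This result uses no hardness assumption.
4. For bivariate right-censored data, the inverse information operator is bounded in supremum norm (Theorem 5). This was conjectured in Section 7 of van der Laan et al. (2015).

Ritov and Bickel (1990) showed that efficiency bounds can be unattainable because nuisance parameters cannot be estimated well enough. In our model an exactly unbiased estimator with small variance exists, and the only obstacle is evaluating it. Gaps between statistical and computational performance are known in learning theory (Decatur et al., 2000; Servedio, 2000), in sparse principal components (Berthet and Rigollet, 2013), and for data missing not at random (Verchand et al., 2026). Those results concern sample complexity as the dimension grows. We know of no earlier computational lower bound on asymptotic variance in a fixed semiparametric model.

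Several ingredients come from complexity theory. Harrow et al. (2009) encoded quantum circuits in sparse linear systems, and Janzing and Wocjan (2006) encoded them in random walks, representing signs by doubling the state space. Andoni et al. (2019) proved query lower bounds for solving positive definite systems locally. To obtain a statistical lower bound, we must realize such a system as an information operator and then rule out estimators that never solve it. The second step requires bounded perturbations of the distribution that no fast estimator can detect.

### 1.1 Organization of article

Section 2 proves an information inequality that discards the part of a score which a fast estimator cannot detect. Section 3 constructs models in which almost the whole score is of this kind. Section 4 contains the main theorem and its version under positivity. Section 5 determines the complexity of the efficiency bound. Section 6 treats bivariate right-censored data, and Section 7 is a discussion.

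## 2 General information inequality for estimators with limited computing time

### 2.1 Computational conventions

Observations are finite binary strings. An estimator runs in *polynomial time* if its value, a rational number, is computed by a possibly randomized algorithm in time polynomial in the length of the data. A sequence indexed by $m$ is *negligible* if it is $o(m^{-c})$ for every $c$. Our lower bounds use the following standard assumption.

**One-way functions exist:** There is a polynomial time map $F$, taking $\{0,1\}^m$ into itself for each $m$, such that every sequence of polynomial size circuits has negligible probability of finding a preimage of $F(U)$, where $U$ is uniform on $\{0,1\}^m$.

We use the following theorem of Goldreich and Levin (1989). Given $\gamma>0$ and access to a function $C:\{0,1\}^m\to\{0,1\}$, a randomized algorithm running in time polynomial in $m$ and $1/\gamma$ returns a list which, with probability at least $1/2$, contains every $u$ such that
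$$\Big|2^{-m}\sum_yC(y)(-1)^{u\cdot y}\Big|\ge\gamma .$$

### 2.2 The inequality

Consider a submodel with positive mass functions $p_\epsilon=p+\epsilon\dot p$, $|\epsilon|\le\tau$, along which $\Psi(P_\epsilon)=\psi+\epsilon$. Fix an estimator $\psi_n$ and a number $L>0$. Let $Z_\epsilon=\sqrt n(\psi_n-\psi-\epsilon)$, and let $g$ denote truncation to $[-L,L]$. The function $M(\epsilon)=E_\epsilon g(Z_\epsilon)$ is Lipschitz, and for almost every $\epsilon$,
$$M'(\epsilon)=-\sqrt n\,P_\epsilon(|Z_\epsilon|<L)+\sum_{i=1}^n\sum_o\dot p(o)\,E_\epsilon\{g(Z_\epsilon)\mid O_i=o\}. \tag{1}$$

Write $\dot p=\dot p_1+\dot p_2$, where each term is summable with sum zero. The contribution of $\dot p_1$ to (1) is the covariance of $g(Z_\epsilon)$ with $\sum_i(\dot p_1/p_\epsilon)(O_i)$. If $\sum_o\dot p_1^2/p_\epsilon\le J$, it is at most $\{nJE_\epsilon g(Z_\epsilon)^2\}^{1/2}$.

For the second term, define a *section* of $\psi_n$ to be a function $o\mapsto1\{\psi_n>x\}$ obtained by fixing $x$, the random bits of the algorithm, and all observations but one. Since
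$$g(Z)=-L+\int_{-L}^L1\{Z>s\}\,ds,$$
the contribution of $\dot p_2$ is at most $2Ln\gamma$ whenever $|\sum_o\dot p_2(o)C(o)|\le\gamma$ for every section $C$.

Now average (1) over $[-\tau,\tau]$. The average of $M'$ is at least $-L/\tau$, and $P_\epsilon(|Z_\epsilon|\ge L)\le E_\epsilon g(Z_\epsilon)^2/L^2$. Jensen's inequality then gives the following result.

**Theorem 1** *For the submodel above, assume:*

**Visible information:** *$\sum_o\dot p_1(o)^2/p_\epsilon(o)\le J$ for all $|\epsilon|\le\tau$.*

**Undetectable remainder:** *$|\sum_o\dot p_2(o)C(o)|\le\gamma$ for every section $C$ of $\psi_n$.*

*Then the average truncated risk*
$$r=\frac1{2\tau}\int_{-\tau}^\tau E_\epsilon\min\{n(\psi_n-\Psi(P_\epsilon))^2,L^2\}\,d\epsilon$$
*satisfies*
$$1-\frac r{L^2}\le\sqrt{Jr}+\frac L{\tau\sqrt n}+2L\sqrt n\,\gamma . \tag{2}$$

For $\dot p_2=0$ this is a form of the integrated Cramér–Rao inequality (see Gill and Levit, 1995). In general, $\dot p_2$ may carry a great deal of Fisher information without contributing to $J$. When $n$ and the lengths of the observations are polynomial in $m$, the sections of a polynomial time estimator are circuits of size polynomial in $m$. It therefore suffices to make $\dot p_2$ almost uncorrelated with every such circuit.

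## 3 General method for hiding information in coarsened data

We construct three variables $X_1,X_2,X_3$ and an outcome of the form $Y=a_1(X_1)+a_2(X_2)+a_3(X_3)$. The mean of $Y$ can then be estimated from the three marginal distributions. The functions $a_i$ will have small variance, but they will be the intermediate values of an exponentially long Fourier transform.

### 3.1 Step I: Define a network of coarsened observations

Fix $\ell\ge2$ and permutations $\pi_1,\dots,\pi_k$ of $\{0,1\}^\ell$, and put $N=2k$. The *network* is the set of points
$$(t,z,\xi)\in\{1,\dots,N\}\times\{0,1\}^\ell\times\{-1,1\}.$$
We call $t$ the layer. Functions of $z$ have inner product $\langle u,v\rangle=2^{-\ell}\sum_zu(z)v(z)$ and norm $\|\cdot\|$.

For $s\in\{1,2\}$, let $B_s(z,z')=(-1)^{z_sz'_s}$ if $z$ and $z'$ agree outside bit $s$, and let $B_s(z,z')=0$ otherwise. Then $H_s=B_s/\sqrt2$ is the Hadamard transform on bit $s$. It is symmetric and orthogonal.

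We attach three labels to each point. The third is
$$X_3(2j-1,z,\xi)=(j,\pi_j(z),\xi),\qquad X_3(2j,z,\xi)=(j,z,\xi).$$
On layer 1, put $X_1=X_2=(0,z)$. For $t\ge2$, let $s=1$ if $t$ is even and $s=2$ if $t$ is odd. For $i\in\{1,2\}$, put
$$X_i(t,z,\xi)=\big(\lfloor t/2\rfloor,\ z',\ \xi B_s(z,z')\big),$$
where $z'$ agrees with $z$ outside bit $s$ and satisfies $z'_1+z'_2\equiv i\pmod 2$.

A level set of one of the $X_i$ is called a *cell*. Each cell has at most four points. The three labels together determine the point, because $X_3$ leaves two candidates and the first entry of $X_1$ separates them. The values $(k,z,\zeta)$ of $X_1$ and $X_2$ are called *exit labels*.

For a function $v$ of $z$, define
$$v_1=v,\qquad v_{2j}(\pi_j(z))=-v_{2j-1}(z),\qquad v_{2j+1}=-H_2H_1v_{2j}. \tag{3}$$
Each map $v\mapsto v_t$ is orthogonal.

**Lemma 1** *(a) The function $\xi v_t(z)$ sums to $\zeta(B_1v_N)(z')$ over the cell with exit label $(k,z',\zeta)$, and to zero over every other cell.*

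*(b) Put $a_1(0,z)=a_2(0,z)=0$ and, for $j\ge1$,*
$$a_3(j,z,\zeta)=\zeta v_{2j}(z),\qquad a_1(j,z,\zeta)=a_2(j,z,\zeta)=-\tfrac12\zeta(B_1v_{2j})(z).$$
*Then $\sum_ia_i(X_i)=-\xi v(z)1\{t=1\}$. The mean of $\sum_ia_i(X_i)^2$ is $\|v\|^2$ on layer 1 and $2\|v\|^2$ on each other layer.*

**Proof:** (a) Cells of $X_3$ have sum zero by (3). The cells labelled $(0,z)$ contain both signs $\xi$, so they also have sum zero. A cell of $X_1$ or $X_2$ labelled $(j,z',\zeta)$ has sum
$$\zeta(B_1v_{2j}+B_2v_{2j+1})(z').$$
This vanishes by (3) if $j<k$. If $j=k$, the second term is absent.

(b) On layer $2j$ we have $a_3=\xi v_{2j}(z)$ and
$$a_1+a_2=-\tfrac12\xi(B_1^2v_{2j})(z)=-\xi v_{2j}(z).$$
On layer $2j+1$ we have $a_3=-\xi v_{2j+1}(z)$. If $j\ge1$, we also have
$$a_1+a_2=-\tfrac12\xi(B_2B_1v_{2j})(z)=\xi v_{2j+1}(z).$$
This proves the identity. The mean of $a_3^2$ on any layer is $\|v\|^2$. The mean of $a_1^2+a_2^2$ on layer $2j$ or $2j+1$, with $j\ge1$, is $2\|B_1v_{2j}/2\|^2=\|v\|^2$. □

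### 3.2 Step II: Define an easy function whose Fourier transform is hard to predict

We use the functions $(-1)^{x\cdot F(y)}$ of Maiorana and McFarland (McFarland, 1973), whose Fourier transforms are sums over preimages. We also need all the intermediate transforms to have small third moments, so that they can be truncated and used as perturbations of a density. Random affine maps will achieve this. Hashing according to the number of preimages is a device of Impagliazzo and Luby (1989) and Håstad et al. (1999).

Let $F$ be one-way and fix $m$. Write
$$z=(x_1,y_1,\dots,x_m,y_m,b,K),\qquad K=(d,A,A').$$
Here $b$ is a spare bit, $d$ is an integer written with $\lceil\log_2(m+1)\rceil$ bits, and $A,A'$ are affine maps of $\mathbb F_2^m$, listed by their coefficients. Thus $\ell=O(m^2)$. Let $A_d(y)$ be $A(y)$ with all coordinates after the first $d$ set to zero. Define
$$F_K(y)=A_d(y)+A'(F(y)),\qquad f(z)=(-1)^{x\cdot F_K(y)}.$$
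Next, put $d(y)=\lfloor\log_2|F^{-1}(F(y))|\rfloor$ and $\mu=2^{-\lceil\log_2(m+1)\rceil}\ge1/(2m)$, and define
$$v(z)=\mu^{-1}f(z)\,1\{d=d(y)\}.$$
The function $f$ is computable in polynomial time and will be part of the model. The function $v$ is used only in the proof.

Take $k=m+1$. Let $\pi_1$ be the identity, and let each other $\pi_j$ rotate $z$ two places to the left. Denote this network by $\mathcal W_m$.

**Lemma 2** *We have $\langle f,v\rangle=1$. For every $t$,*
$$\|v_t\|^2\le2m,\qquad 2^{-\ell}\sum_z|v_t(z)|^3\le200m^3 .$$
*For every sequence of Boolean circuits $C_m$ of polynomial size, $\langle B_1v_N,C_m\rangle$ is negligible.*

**Proof:** For each $y$, the event $d=d(y)$ has probability $\mu$. Hence $\langle f,v\rangle=1$ and $\|v_t\|^2=1/\mu$.

Up to sign and rotation of the argument, $v_{2j+1}$ and $v_{2j+2}$ equal the Hadamard transform $\hat v_j$ of $v$ in the bits $x_1,y_1,\dots,x_j,y_j$. Carrying out the transform in the $x$ bits first gives
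$$\hat v_j(z)=\mu^{-1}\sum_{u\in\mathcal U_j}(-1)^{y_{\le j}\cdot u_{\le j}+x_{>j}\cdot F_K(u)_{>j}}, \tag{4}$$
where
$$\mathcal U_j=\{u:\ u_{>j}=y_{>j},\ \ d(u)=d,\ \ F_K(u)_{\le j}=x_{\le j}\}.$$

*Third moment.* Fix $x,y,d$, and let $A,A'$ be uniform. The values of a uniform affine map over $\mathbb F_2$ at any three distinct points are independent and uniform. At most $2^j$ strings satisfy the first two conditions defining $\mathcal U_j$; call them candidates.

If $j\le d$, the first three factorial moments of $|\mathcal U_j|$ are therefore at most one. Suppose that $j>d$. If $r\le3$ distinct candidates have $q$ distinct images under $F$, then they all lie in $\mathcal U_j$ with probability $2^{-dr}2^{-(j-d)q}$. Consider adding an $r$th candidate to a given $(r-1)$-tuple. The candidates with a new image contribute a total factor of at most $2^j2^{-j}=1$. Those with an old image contribute at most $(r-1)2^{d+1}2^{-d}=2(r-1)$.

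In both cases the factorial moments are at most $1$, $3$ and $15$. Hence $E|\mathcal U_j|^3\le15+9+1=25$, and (4) gives the stated bound.

*Correlation with circuits.* The first argument of $v_N$ is $b$, on which $v_N$ does not depend. Up to rotation, $B_1v_N=\pm2\cdot1\{b=0\}\hat v_m$. It thus suffices to bound $\langle\hat v_m,C\rangle$ for a circuit $C(x,y,K)$. By (4),
$$\langle\hat v_m,C\rangle=E\{C(F_K(U),y,K)(-1)^{y\cdot U}\},$$
where $U,y,A,A'$ are independent and uniform and $K=(d(U),A,A')$.

Suppose that this exceeds $m^{-c}$ in absolute value for infinitely many $m$. With probability at least $m^{-c}/2$ over $(U,A,A')$, the mean over $y$ then has absolute value at least $m^{-c}/2$. Run the Goldreich–Levin algorithm, choose an entry of its list at random, and fix the best random bits. This gives polynomial size circuits $\Gamma$ such that $\Gamma(K,F_K(U))=U$ with nonnegligible probability.

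Condition on $F(U)=s$ and on $A,A'$. Then $d=d(U)$ is fixed, and $U$ is uniform on a set of at least $2^d$ strings. Moreover $F_K(U)=A'(s)+e$, where $e$ is one of the $2^d$ strings supported on the first $d$ coordinates. Distinct values of $U$ that are recovered by $\Gamma$ have distinct values of $e$. So the proportion of $e$ for which $\Gamma(K,A'(s)+e)\in F^{-1}(s)$ is at least the conditional probability of recovery.

Given $s$, we can therefore guess $d\in\{0,\dots,m\}$, draw $A,A',e$ uniformly, and find a preimage with nonnegligible probability. This contradicts the choice of $F$. □

### 3.3 Step III: Define the data distribution and an unbiased estimator

The full data space $\mathcal W$ consists of two points $(*,\pm1)$ and a disjoint union of networks $\mathcal W_m$. Labels in $\mathcal W_m$ are tagged with $m$. On the two extra points, put
$$Y(*,\xi)=\xi,\qquad X_1(*,\xi)=(*,\xi),\qquad X_2(*,\xi)=X_3(*,\xi)=*.$$
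On the networks, put $Y=0$. We connect each network to the extra points by redefining $X_1$ on its first layer as the untagged label
$$X_1(1,z,\xi)=(*,\xi f(z)).$$

Let $Q^0$ spread mass $w_*\le1/2$ uniformly on the two extra points and mass $w_m$ uniformly on $\mathcal W_m$. Given full data $W\sim Q$, we observe
$$O=(R,X_R(W)).$$
Here $R$ is independent of $W$. It equals $0$ with probability $\delta\le1/2$, and each of $1,2,3$ with probability $(1-\delta)/3$. We will take either $X_0=Y$ or $X_0=W$. Write $P_Q$ for the law of $O$, and $P^0$ for $P_{Q^0}$. The target parameter is $\Psi(P_Q)=QY$.

The usual operations on this model are easy. The outcome and labels are computable in polynomial time. The events $X_1=(*,\pm1)$ and $Y=0$ have $Q^0$-probability at least $w_*/2$, so they can be imputed by rejection sampling. Every other observation is compatible with at most four full data values, which can be listed in polynomial time.

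To maximize the likelihood of a sample over all distributions on $\mathcal W$, it suffices to use these listed values, the two extra points, and one pair $(1,z,\pm1)$. Indeed, mass at any other point can be moved to one member of this pair without lowering the likelihood. The nonparametric maximum likelihood estimator thus solves a concave program in at most $4n+4$ variables.

Apply Lemma 1(b) to $f$ on each network, and set $a_1(*,\zeta)=\zeta$ and $a_2(*)=a_3(*)=0$. Then $Y=\sum_ia_i(X_i)$ on all of $\mathcal W$, and $Q^0\sum_ia_i(X_i)^2\le2$. Consequently the function
$$\phi(O)=\frac3{1-\delta}\,a_R(X_R)\,1\{R\ne0\}$$
satisfies
$$E(\phi\mid W)=Y,\qquad P^0\phi^2\le12 . \tag{5}$$
Thus $P_n\phi$ is unbiased, with variance at most $12/n$ at $P^0$. By comparison, the inverse probability weighted estimator $P_n(Y1\{R=0\}/\delta)$ has variance $w_*/(\delta n)$.

### 3.4 Step IV: Define a perturbation that the auxiliary variables do not reveal

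With $v$ as in Step II, define
$$h_m=\frac Y{w_*}-\frac N{w_m}\,\xi v_t(z)\,1\{W\in\mathcal W_m\}.$$
Define $\bar h_m$ in the same way, with $v_t$ truncated to $[-\Lambda,\Lambda]$. Both functions are odd in $\xi$. By Lemma 2,
$$Q^0\bar h_m=0,\qquad Q^0(Y\bar h_m)=1,\qquad\|h_m-\bar h_m\|_{Q^0}^2\le\frac{200m^3N^2}{w_m\Lambda}. \tag{6}$$

Adding $\epsilon h\,dQ^0$ to the full data law adds $\epsilon\dot p[h]$ to the observed mass function, where
$$\dot p[h](o)=E_{Q^0}\{h(W)1\{O=o\}\}.$$
In the integral of $h_m$ over $\{X_1=(*,\zeta)\}$, the extra point contributes $\zeta/2$. The first layer of $\mathcal W_m$ contributes $-\zeta\langle f,v\rangle/2=-\zeta/2$. These cancel. Together with Lemma 1(a), this shows that $\dot p[h_m]$ vanishes except when $R=0$ or an exit label of $\mathcal W_m$ is observed.

Let $\dot p_2$ be the restriction of $\dot p[h_m]$ to these exit labels. Its value at $(k,z,\zeta)$ is
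$$-\frac{1-\delta}6\,2^{-\ell}\,\zeta(B_1v_N)(z).$$
It has sum zero. By Lemma 2, $\sum_o\dot p_2(o)C(o)$ is negligible for circuits $C$ of size polynomial in $m$.

Put $\dot p_1=\dot p[\bar h_m]-\dot p_2$. Conditional expectation is a contraction, so
$$\Big(\sum_o\frac{\dot p_1(o)^2}{p^0(o)}\Big)^{1/2}\le\sqrt\delta\,\|E_{Q^0}(h_m\mid X_0)\|_{Q^0}+\|h_m-\bar h_m\|_{Q^0}. \tag{7}$$
Apart from the truncation error, only records with $R=0$ contribute visible information.

## 4 Main theorem establishing the gap between efficient and polynomial time estimation

Fix $\delta\in(0,1/2]$. Use all the networks $\mathcal W_m$, $m\ge1$, with
$$w_*=\tfrac12,\qquad w_m=\tfrac12\{m^{-3}-(m+1)^{-3}\}\asymp m^{-4},\qquad X_0=Y.$$
Each subject thus reveals either the outcome or one of three auxiliary variables. Records have finite mean length. Let $\mathcal M$ consist of all $P_Q$ with $dQ/dQ^0$ bounded away from zero and infinity. This model does not depend on $n$.

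Define the asymptotic risk of an estimator by
$$\mathcal R(P)=\sup_L\ \limsup_{n\to\infty}E_P\min\{n(\psi_n-\Psi(P))^2,L^2\}.$$
If $\sqrt n(\psi_n-\Psi(P))$ converges in distribution, then $\mathcal R(P)$ is the second moment of the limit. For an efficient estimator it equals $\sigma^2(P)$.

**Theorem 2** *Assume that one-way functions exist. The model $\mathcal M$ has the following properties.*

**Efficient estimation is possible:** *The parameter $\Psi$ is pathwise differentiable throughout $\mathcal M$, with $\sigma^2(P_Q)\le12\sup dQ/dQ^0$. There is an estimator that is efficient at every $P\in\mathcal M$.*

**Polynomial time estimators cannot use the auxiliary variables:** *For every polynomial time estimator and every $\rho\in(0,1)$, there is a fixed $Q$ with $|dQ/dQ^0-1|\le\rho$ at which*
$$\mathcal R(P_Q)\ge\frac{1-\rho}{2\delta}.$$
*Inverse probability weighting has $\mathcal R(P_Q)\le(1+\rho)/(2\delta)$ at all such $Q$.*

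*In particular, if $\delta<1/24$, no polynomial time estimator is efficient throughout $\mathcal M$.*

**Proof:** *Existence of an efficient estimator.* The spaces $L^2(P)$, $P\in\mathcal M$, coincide and have equivalent norms. Consider the closed affine set
$$\mathcal A=\{\varphi\in L^2(P^0):E(\varphi\mid W)=Y\}.$$
It does not depend on $P$, and it contains $\phi$. Differentiating along paths $(1+\epsilon h)\,dQ$, with $h$ bounded and centered, shows that the gradients at $P$ are exactly the functions $\varphi-\Psi(P)$ with $\varphi\in\mathcal A$. Hence $D^*(P)=\varphi_P-\Psi(P)$, where $\varphi_P$ minimizes $P\varphi^2$ over $\mathcal A$. The bound on $\sigma^2$ follows from (5).

Let $\varphi_1,\varphi_2,\dots$ be dense in $\mathcal A$. Using the first $\lfloor\sqrt n\rfloor$ observations, select the function $\hat\varphi$ with the smallest empirical second moment among $\varphi_1,\dots,\varphi_{j_n}$. Average $\hat\varphi$ over the remaining observations.

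For each fixed $j$, uniform integrability gives the weak law for $\varphi_1^2,\dots,\varphi_j^2$, uniformly over $P$ with $dP/dP^0\le j$. We can therefore let $j_n\to\infty$ so slowly that the largest error among the $j_n$ empirical moments is $o_P(1)$ at every $P\in\mathcal M$. Then
$$P(\hat\varphi-\varphi_P)^2=P\hat\varphi^2-P\varphi_P^2=o_P(1).$$
Both functions have mean $\Psi(P)$. Chebyshev's inequality, conditional on the first subsample, proves efficiency.

*Lower bound.* Take $\Lambda=m^{10}$ in Step IV. By (6), $\|h_m-\bar h_m\|_{Q^0}^2=O(1/m)$. Also, $|\bar h_m|$ is $O(m^{15})$ on $\mathcal W_m$, equals $2$ on the extra points, and vanishes elsewhere.

Let the $\epsilon_m$ be independent and uniform on $[-\tau_m,\tau_m]$, where $\tau_m=c_0m^{-15}$. For small enough $c_0$, the random distribution
$$dQ=\Big(1+\sum_m\epsilon_m\bar h_m\Big)dQ^0$$
always satisfies $|dQ/dQ^0-1|\le\rho$. Let $\bar r$ be the mean of $\mathcal R(P_Q)$ under this prior. It suffices to prove $\bar r\ge(1-\rho)/(2\delta)$, and we may suppose that $\bar r<\infty$.

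Redefine $\psi_n$ as zero if some observation has a tag larger than $n$. This event has probability $O(n^{-2})$, so $\mathcal R$ is unchanged. Set $m=\lfloor n^{1/31}\rfloor$. Restricted to the exit labels of $\mathcal W_m$, all sections of $\psi_n$ are now circuits whose size is bounded by a fixed polynomial in $m$. Applying Step IV to a worst such circuit for each $m$ gives the undetectable remainder condition, with $\sqrt n\,\gamma\to0$. We also have $\tau_m\sqrt n\to\infty$.

Since $E_{Q^0}(h_m\mid Y)=2Y$ has squared norm $2$, (7) gives the visible information condition with
$$J_n=\frac{2\delta+o(1)}{1-\rho}.$$
Apply Theorem 1 to $\epsilon_m$, conditionally on all other coefficients, and then average over those coefficients. Let $r_n$ be the prior mean of $E_{P_Q}\min\{n(\psi_n-QY)^2,L^2\}$. By Jensen's inequality, for each fixed $L$,
$$1-r_n/L^2\le\sqrt{J_nr_n}+o(1).$$
The truncated loss is bounded, so the reverse Fatou lemma gives $\limsup r_n\le\bar r$. Letting $n\to\infty$ and then $L\to\infty$ yields $1\le\{2\delta\bar r/(1-\rho)\}^{1/2}$, as required.

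Finally, the inverse probability weighted estimator has asymptotic variance at most $QY^2/\delta\le(1+\rho)/(2\delta)$. □

The theorem allows biased, nonlinear and irregular estimators. It also applies to any procedure that selects its own grid, bandwidth or perturbation size, as long as the total running time is polynomial.

### 4.1 The gap under positivity

In Theorem 2 the full record is not observed. We now take $X_0=W$, so that every subject is a complete case with probability $\delta$. Since $(X_1,X_2,X_3)$ determines $W$, this is a problem with three variables missing completely at random.

Fix an integer $c\ge5$. For each $m\ge2$, use the single network $\mathcal W_m$, with
$$w_*=m^{-4},\qquad w_m=1-m^{-4},\qquad\delta=m^{-c}.$$
Records have $O(m^2)$ bits. Let $\mathcal Q_m=\{Q:|dQ/dQ^0-1|\le1/m\}$.

**Theorem 3** *Assume that one-way functions exist, and let $m^{3c+9}\le n\le m^{O(1)}$. As $m\to\infty$, every estimator computable in time polynomial in $m$ satisfies*
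$$\sup_{Q\in\mathcal Q_m}nE_{P_Q}(\psi_n-QY)^2\ge(1-o(1))\frac{\operatorname{Var}_{Q^0}Y}\delta=(1-o(1))\,\delta^{-1+4/c}.$$
*Inverse probability weighting of the complete cases attains this value. For the estimator $P_n\phi$, the same supremum is at most $12(1+1/m)$.*

**Proof:** The two upper bounds follow from Step III. For the lower bound, take $\Lambda=m^{c+2}$. By Lemma 2 and (6),
$$\|h_m\|_{Q^0}^2=m^4+O(m^3),\qquad\|h_m-\bar h_m\|_{Q^0}^2=O(m^{3-c}),\qquad\|\bar h_m\|_\infty=O(m^{c+3}).$$
The path $(1+\epsilon\bar h_m)\,dQ^0$ stays in $\mathcal Q_m$ for $|\epsilon|\le\tau$, with $\tau\asymp m^{-c-4}$. By (7), Theorem 1 applies with $J=(1+o(1))m^{4-c}$ and negligible $\gamma$.

Take $L=m^{c/2}$. Then $L/(\tau\sqrt n)=O(m^{-1/2})$ and $L\sqrt n\,\gamma\to0$. If $r>m^{c-4}$, there is nothing to prove. Otherwise $r/L^2\le m^{-4}$, and (2) gives $r\ge(1-o(1))m^{c-4}$. □

At $Q^0$, inverse probability weighting of a centered outcome is always within a factor $1/\delta$ of the efficiency bound. Since $c$ is arbitrary, the exponent of $\delta$ in the gap comes arbitrarily close to the largest possible.

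## 5 Complexity of calculating the efficiency bound

One might hope at least to compute the number $\sigma^2(P^0)$, for example to plan a study. Consider the following problem.

**Efficiency bound problem:** The full data $W$ are uniform on a binary cube. We observe $W$ with probability $\delta$, and otherwise its cell in one of three partitions, chosen uniformly. Each cell has at most four points. The full data model is nonparametric, and the target is the mean of $Y(W)\in\{-1,0,1\}$. The input consists of circuits computing $Y$ and listing the cells of a point, the integers $1/\delta$ and $1/\eta$ in unary, and a rational number $s$. We must decide whether $\sigma^2\ge s+\eta$ or $\sigma^2\le s-\eta$, given that one of these holds.

Let $E_i$ denote averaging over the cells of partition $i$. The information operator and the bound are (Robins et al., 1994)
$$I=\delta+\frac{1-\delta}3(E_1+E_2+E_3),\qquad\sigma^2=Q^0(Y\,I^{-1}Y)-(Q^0Y)^2 .$$

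We first calculate $I$ on the network of Step I, with its original labels and the uniform distribution. For $\alpha\in\mathbb R^N$, write $\alpha\otimes v$ for the function $\xi\alpha_tv_t(z)$. Then
$$Q^0\{(\alpha\otimes u)(\alpha'\otimes v)\}=(\alpha\cdot\alpha')\langle u,v\rangle/N.$$

The cell sums in Lemma 1 determine the action of $I$. The operator $E_3$ couples layers $2j-1$ and $2j$, and $E_1+E_2$ couples layers $2j$ and $2j+1$. In either case $\alpha_t$ is replaced by $(\alpha_t-\alpha_{t'})/2$, where $t'$ is the coupled layer. On layer 1, $E_1+E_2$ gives zero. On layer $N$, whose exit cells have two points, it leaves $\alpha_N$ unchanged. Thus $I(\alpha\otimes v)=(M\alpha)\otimes v$, where
$$(M\alpha)_t=\delta\alpha_t+\beta(2\alpha_t-\alpha_{t-1}-\alpha_{t+1}),\qquad\beta=\frac{1-\delta}6,$$
with the conventions $\alpha_0=\alpha_1$ and $\alpha_{N+1}=-\alpha_N$.

Define $\theta>0$ by $\cosh\theta=1+\delta/(2\beta)$, and let $e_t$ be the $t$th unit vector. For $\alpha_t=\cosh((t-\frac12)\theta)$, direct substitution gives $M\alpha=2\beta\cosh(N\theta)\cosh(\theta/2)\,e_N$. Therefore
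$$(M^{-1})_{1N}=(M^{-1})_{N1}=\frac1{2\beta\cosh(N\theta)}\ge\frac3{\cosh(N\theta)}. \tag{8}$$

Let PromiseBQP denote the class of promise problems solvable with bounded error in quantum polynomial time.

**Theorem 4** *The efficiency bound problem is complete for PromiseBQP.*

**Proof:** *Hardness.* Let $V$ be a product of Hadamard, NOT and Toffoli gates, and let $\mathbf 1$ be the constant function. Deciding whether $\langle\mathbf 1,V\mathbf 1\rangle\ge1/3$ or $\le-1/3$ is PromiseBQP-hard. Indeed, these gates are universal (Shi, 2003; Aharonov, 2003). If a circuit accepts with probability $p$, then running it, changing the sign of accepting states, and running it backwards gives amplitude $1-2p$ on the zero state. Conjugating by Hadamard gates on all bits replaces the zero state by $\mathbf 1$.

Add two spare bits. Choose the $\pi_j$ to apply the classical gates of $V$ and to route the bits as follows. Before each Hadamard gate, its bit is moved to position 1 and a spare bit to position 2. Add steps acting on the two spare bits until $N$ is a power of two, and restore the order of the bits at the end. The orthogonal map $U:v\mapsto v_N$ then satisfies
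$$\langle\mathbf 1,U\mathbf 1\rangle=-\lambda\langle\mathbf 1,V\mathbf 1\rangle,$$
where $\lambda\in\{1,2^{-1/2},1/2\}$ is a known factor contributed by the spare bits.

Take $\delta=N^{-2}$ and
$$Y=\xi\,1\{t\in\{1,N\}\}=e_1\otimes\mathbf 1+e_N\otimes U^{-1}\mathbf 1.$$
Then
$$N\sigma^2=(M^{-1})_{11}+(M^{-1})_{NN}+2(M^{-1})_{1N}\langle\mathbf 1,U\mathbf 1\rangle .$$
The entries of $M^{-1}$ can be computed in polynomial time. Since $\theta^2\le\delta/\beta\le12\delta$, (8) gives $(M^{-1})_{1N}>1/6$. The two cases are therefore separated with $\eta=1/(100N)$.

*Membership.* The matrix $I$ is symmetric and has spectrum in $[\delta,1]$. It has at most ten nonzero entries in each row, which can be listed in polynomial time. For such a matrix, sparse Hamiltonian simulation and phase estimation sample the spectral measure of a given state to inverse polynomial accuracy, with inverse polynomial failure probability, in quantum polynomial time (Aharonov and Ta-Shma, 2003; Harrow et al., 2009).

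Estimate $Q^0Y$ and $Q^0Y^2$ to accuracy $\eta\delta/100$ by ordinary sampling. If the second estimate is below $\eta\delta/4$, then $\sigma^2\le Q^0Y^2/\delta<\eta/2$, and zero is a sufficient approximation. Otherwise, prepare the state proportional to $Y$ from the uniform superposition by measuring $Y^2$ and attaching the sign of $Y$. This takes $O(1/(\eta\delta))$ attempts on average.

The mean reciprocal eigenvalue in this state is $Q^0(Y\,I^{-1}Y)/Q^0Y^2$. On $[\delta,1]$, the reciprocal is bounded by $\delta^{-1}$ and has Lipschitz constant $\delta^{-2}$. Polynomially many spectral samples therefore determine $\sigma^2$ to within $\eta/2$. □

An approximation to $D^*(P^0)$ in $L^2(P^0)$ yields an approximation to $\sigma^2$ by simulation. A classical routine that provided one for all these models, in time polynomial in the input length and the inverse accuracy, would thus simulate every polynomial time quantum decision procedure. In particular, it would factor integers in polynomial time (Shor, 1997).

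## 6 Example: Bivariate right-censored data

We turn to the main censored data example of van der Laan et al. (2015). Let $T=(T_1,T_2)\sim Q$ be a pair of survival times, and let $C=(C_1,C_2)\sim G$ be an independent pair of censoring times with values in $[0,\infty]$. We observe $\min(T_i,C_i)$ and $1\{T_i\le C_i\}$ for $i=1,2$. Put $\bar G(t)=P(C_1\ge t_1,C_2\ge t_2)$. The information operator is
$$Ih=\int E_ch\,dG(c),$$
where $E_c$ is conditional expectation under $Q$ given the data censored at the fixed point $c$. If $\bar G(T)\ge\delta$ almost surely, then $I\ge\delta$ on $L^2(Q)$.

Van der Laan et al. (2015) conjectured that $I^{-1}$ is also bounded in supremum norm at a continuous $Q$. They sought this property in order to control their numerical method uniformly over discretizations. The difficulty comes from singly censored observations, which confine $T$ to a half-line. Ertefaie et al. (2026) invert a related self-consistency operator, but there the conditional laws on the half-lines are held fixed.

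The following lemma handles all half-lines in one direction. Its backward recursion is of the kind used for monotone missingness (Robins et al., 1994; Berrett, 2024). Supremum norms in this section are essential suprema under $Q$.

**Lemma 3** *Let $\mathcal F_1\subset\dots\subset\mathcal F_r$ be $\sigma$-fields. Let $K=\sum_jg_jE(\cdot\mid\mathcal F_j)$, where $g_j\ge0$ is $\mathcal F_j$-measurable and $\sum_jg_j\le1$. If $w$ is a function with $\delta\le w\le1$, then*
$$\|K(w+K)^{-1}f\|_\infty\le(1-e^{-1/\delta})\|f\|_\infty .$$

**Proof:** The operator $K$ is positive semidefinite, so $h=(w+K)^{-1}f$ exists in $L^2$. Suppose that $|f|\le1$, and put $U_j=\sum_{i\le j}g_iE(h\mid\mathcal F_i)$. We claim that
$$E(h\mid\mathcal F_j)=c_j(m_j-U_j)$$
for some $\mathcal F_j$-measurable $c_j\in(0,1/\delta]$ and $m_j\in[-1,1]$.

This form is preserved by conditioning. Indeed, if $U$ is $\mathcal F_j$-measurable, the conditional mean of $c(m-U)$ is $c'(m'-U)$, where $c'=E(c\mid\mathcal F_j)$ and $m'=E(cm\mid\mathcal F_j)/c'$. Since $h=w^{-1}(f-U_r)$, the claim holds for $j=r$. If it holds for $j$, then
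$$U_j=\frac{U_{j-1}+g_jc_jm_j}{1+g_jc_j},\qquad E(h\mid\mathcal F_j)=\frac{c_j}{1+g_jc_j}(m_j-U_{j-1}).$$
Conditioning the second identity on $\mathcal F_{j-1}$ completes the induction. The first identity gives
$$1-|U_j|\ge(1-|U_{j-1}|)\,e^{-g_j/\delta}.$$
Since $U_0=0$, we obtain $|Kh|=|U_r|\le1-e^{-1/\delta}$. □

**Theorem 5** *For every $\delta>0$ there is a finite $c(\delta)$ such that, for all bivariate laws $Q,G$ with $\bar G(T)\ge\delta$ almost surely,*
$$\|I^{-1}f\|_\infty\le c(\delta)\|f\|_\infty .$$
*For trivariate right-censored data and $\delta\le1/60$, no such constant exists.*

**Proof:** First let $G$ have finite support. Decompose
$$I=\bar G+K_1+K_2+K_3,$$
according to whether both times, only $T_1$, only $T_2$, or neither time is uncensored.

*Singly censored observations.* Let $s_1<\dots<s_r$ be the values of $C_2$. The operator $K_1$ has the form in Lemma 3, with
$$\mathcal F_j=\sigma\big(T_1,\min(T_2,s_j),1\{T_2\le s_j\}\big),\qquad g_j(t)=P(C_1\ge t_1,C_2=s_j)\,1\{t_2>s_j\}.$$
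The same holds for $K_2$ with the coordinates interchanged. By Lemma 3 and the contraction principle, the equations
$$u_1=K_1(\bar G+K_1)^{-1}(f-u_2),\qquad u_2=K_2(\bar G+K_2)^{-1}(f-u_1)$$
have a solution with $\|u_i\|_\infty\le(e^{1/\delta}-1)\|f\|_\infty$. The function $h=(f-u_1-u_2)/\bar G$ satisfies $K_ih=u_i$. It therefore solves $I_0h=f$, where $I_0=\bar G+K_1+K_2$. Thus $I_0^{-1}$ has supremum norm at most $b=2e^{1/\delta}/\delta$.

*Doubly censored observations.* We can write
$$K_3h=\sum_{j=1}^q\gamma_jf_j\,\nu_j(h).$$
Here $f_j$ is the indicator of a quadrant of positive probability, $\nu_j(h)=Q(f_jh)/Qf_j$, and the $\gamma_j$ are positive with sum at most one. Add an index $0$, with $\gamma_0=1$, any function $f_0$ with $\|f_0\|_\infty\le1$, and any functional $\nu_0(h)=Q(gh)$ with $Q|g|\le1$.

Let $S$ be the matrix with entries $S_{ij}=\nu_i(I_0^{-1}f_j)\gamma_j$ for $0\le i,j\le q$. Let $S'$ be its submatrix with $i,j\ge1$. The Woodbury identity and the Schur complement formula give
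$$1+\nu_0(I^{-1}f_0)=\frac{\det(1+S)}{\det(1+S')}.$$
The matrix $S'$ is a positive semidefinite matrix multiplied on both sides by positive diagonal matrices. Its eigenvalues are nonnegative, so the denominator is at least one.

For the numerator, note that $|S_{ij}|\le b\gamma_j$ and $\sum_j\gamma_j\le2$. Expand the determinant in principal minors and apply Hadamard's inequality, as in Fredholm's theory. This gives
$$|\det(1+S)|\le1+\sum_{j\ge1}\frac{(2b\sqrt j)^j}{j!}<\infty .$$
The bound depends only on $\delta$. Taking the supremum over $f_0$ and $\nu_0$ proves the assertion for finitely supported $G$.

*General censoring laws.* Round each $C_i$ up to the grid $\{0,2^{-j},2\cdot2^{-j},\dots,j,\infty\}$, and call the resulting operator $I_{(j)}$. Positivity is preserved. Let $c^{(j)}\downarrow c$ be the rounded values of a fixed $c$, and let $h$ be bounded. On $\{T_1\le c_1,T_2>c_2\}$ we eventually have
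$$E_{c^{(j)}}h=\frac{E(h\,1\{T_2>c_2^{(j)}\}\mid T_1)}{Q(T_2>c_2^{(j)}\mid T_1)},$$
which converges almost surely to $E_ch$. The other three regions are treated in the same way.

By bounded convergence, $I_{(j)}h\to Ih$ in $L^2(Q)$. This extends to all $h\in L^2(Q)$, since the operators are contractions. Hence
$$\|I^{-1}f-I_{(j)}^{-1}f\|_Q\le\delta^{-1}\|(I_{(j)}-I)I^{-1}f\|_Q\to0,$$
and the supremum norm bound passes to the limit.

*Three dimensions.* Take the network of Step I with $\ell=2k-2$, where each $\pi_j$ rotates $z$ by two places. Encode its labels $X_i$ as positive survival times $T_i$. Let $C=(\infty,\infty,\infty)$ with probability $\delta$. Otherwise, let one uniformly chosen coordinate of $C$ be infinite and the other two be zero. The information operator is then the one in Section 5.

For $v=\mathbf 1$ we have $\|v_N\|_\infty=2^{k-1}$. The function $e_1\otimes\mathbf 1$ has supremum norm one, whereas (8) gives
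$$\|I^{-1}(e_1\otimes\mathbf 1)\|_\infty\ge3\cdot2^{k-1}e^{-2k\theta}.$$
If $\delta\le1/60$, then $\cosh\theta\le62/59<\cosh(\frac12\log2)$. The right side therefore tends to infinity with $k$. □

Theorem 5 requires no densities, so it holds uniformly over all discretizations that preserve positivity. It also gives convergence of the efficient influence function as a discretization of $Q$ is refined.

To see this, fix $G$ and a target $Q\kappa$ with $|\kappa|\le1$. Let $Q$ and $Q'$ be mutually absolutely continuous, with observed data laws $P$ and $P'$. The function $\varphi_P=D^*(P)+Q\kappa=E_Q(I^{-1}\kappa\mid O)$ is bounded by $c(\delta)$. It minimizes $P\varphi^2$ subject to $E(\varphi\mid T)=\kappa$, and the corresponding statements hold for $P'$. Therefore
$$P(\varphi_{P'}-\varphi_P)^2=P(\varphi_{P'}^2-\varphi_P^2)\le(P-P')(\varphi_{P'}^2-\varphi_P^2)\le c(\delta)^2\int|dQ-dQ'| .$$

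## 7 Discussion

The representation of the efficient influence function in van der Laan et al. (2015) removes the need for an analytic derivation. Our results show that the remaining computation can be an obstruction in its own right. If one-way functions exist, no implementation of that method, or of any other, is both polynomial time and efficient throughout the model of Theorem 2. Easy imputation and an easy sample maximum likelihood estimator do not change this.

Some complexity assumption is needed for Theorems 2 and 3. The values of $\phi$ can be computed in polynomial space, so an unconditional proof would separate polynomial time from polynomial space. Our models are designed to be hard, and the theorems do not say that the gap is typical in applications. They do show that a general guarantee for computerized estimation needs assumptions beyond pathwise differentiability, a vanishing second-order remainder and tractable imputation.

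Three auxiliary variables are the fewest that produce the gap in the design of Theorem 3. With two, the equation $Ih=Y$ gives, for $u_i=\frac{1-\delta}2E_ih$, the backfitting equations
$$u_1=\frac{1-\delta}{1+\delta}E_1(Y-u_2),\qquad u_2=\frac{1-\delta}{1+\delta}E_2(Y-u_1).$$
The coefficients of the resulting series have absolute sum at most $1/\delta$. Alternating imputations therefore approximate $D^*$ at a cost polynomial in $1/\delta$ and the inverse accuracy. A contraction of the same kind underlies Theorem 5.

Our constant $c(\delta)$ in Theorem 5 is very large, and we do not know whether it can be taken polynomial in $1/\delta$. It would also be useful to identify structural conditions on larger models under which the efficiency bound is attainable in polynomial time.
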